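# Certifying an Average Precision Comparison: Exact Stopping Is Easy, Minimal Judging Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of binary relevance judgments is sufficient for a comparison if one system has the higher average precision however the remaining documents are judged. Carterette, Allan and Sitaraman gave a conservative test for sufficiency and a greedy method for reaching it. We ask how far each can be improved. The test can be made exact: the worst-case difference in average precision between two rankings of $n$ documents is computable in $O(n^3)$ arithmetic operations. In one example the exact test needs two judgments and theirs needs more than $n/8-1$. The selection of documents, however, meets a barrier. Unless P = NP, for every fixed $\varepsilon>0$, no polynomial-time algorithm always finds a sufficient set within a factor $2^{(\log n)^{1-\varepsilon}}$ of the smallest. This holds for two systems and one topic, even if the algorithm is told every label. The lower bound concerns stopping with certainty, not at a fixed confidence level.

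**Categories and Subject Descriptors:** H.3.4 Systems and Software: Performance Evaluation; F.2.2 Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Measurement, Theory

**Keywords:** evaluation, test collections, average precision, certificates, hardness of approximation

## 1. INTRODUCTION

Relevance judgments are the expensive part of a test collection. When the only question is which of two systems is better, many of them can be left unmade, because no answer to them could reverse the outcome. The smallest set of judgments that settles the question is a *minimal test collection*.

Such sets matter in several situations. An experimenter partway through judging wants to know whether she can stop. The designer of a judging algorithm wants to replay it on a fully judged collection and measure how much effort it wasted. A team holding machine-generated labels wants to send assessors the fewest documents whose confirmation would prove the predicted winner right.

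For precision at a cutoff, or for discounted cumulative gain, all three tasks are simple when there are two systems. Each judgment moves the worst-case difference by an amount that does not depend on the others, so it is enough to add and to sort. Under average precision (AP), documents interact in pairs. Carterette, Allan and Sitaraman [3] used this quadratic structure to derive a stopping condition and a greedy selection rule. They proved that a version of the rule maximizes the expectation of one side of the condition when all documents are equally likely to be relevant. That leaves open whether any efficient rule comes close to a minimal collection.

This paper shows that the first task is tractable and the other two are not. We give an exact stopping condition that runs in polynomial time (Theorem 1) and can save a factor of order $n$ over the original (Theorem 2). We then show that two ranked lists can encode any monotone Boolean formula of depth three (Theorem 3). It follows that the size of a minimal test collection is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$ (Theorem 4). The same bound applies to adaptive judging with given probabilities of relevance, measured against the best adaptive policy (Corollary 1). Throughout, relevance is binary and a comparison must be settled with certainty.

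## 2. PREVIOUS WORK

Pooling [10] judges the top documents of every system. Carterette and Allan [2] instead chose documents by their effect on paired comparisons, and Carterette et al. [3] developed this into the method studied here.

The worst-case difference between two rankings was named *maximized effectiveness difference* by Tan and Clarke [12]. They computed it exactly for linear measures. For AP they wrote it as a quadratic 0-1 program, noted that such programs are NP-hard in general, and used tabu search. Moffat [9] examined it without assuming a fixed number of relevant documents. We know of no earlier exact polynomial-time algorithm for AP. Exact tests have recently been given for nDCG under pairwise judgments by Wang et al. [13], who also pose the choice of least evidence as a hitting-set problem, and for macro-F1 by Weng et al. [14].

Smallest certificates are well understood when scores are additive. Kuboyama [8] and Sui and Tang [11] use them as hindsight benchmarks for model selection. Barceló et al. [1] study the same notion as an explanation of a classifier, and show that it is easy for linear threshold functions and hard for richer models. When the labels are unknown but independent, Deshpande et al. [6] evaluate a linear threshold function within a factor 3 of the optimal expected cost. Hardness for general models does not transfer to AP, whose coefficients are all determined by two permutations.

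Our reduction starts from a theorem of Dinur and Safra [7]. Its first stage repeats the variables in layers that a path may skip, a device we take from the work of Chuzhoy and Khanna on directed cuts [5]. The later stages, which place that structure inside a difference of average precisions, are the main contribution of this work.

## 3. INTUITION AND THEORY

Systems $A$ and $B$ rank the same $n$ documents, placing document $i$ at ranks $a_i$ and $b_i$. For a labeling $y\in\{0,1\}^n$ with $|y|$ relevant documents, the identity of [3] is $\Delta AP(y)=F(y)/|y|$, where

$$F(y)=\sum_{i\le j}c_{ij}y_iy_j,\qquad c_{ij}=\frac1{\max(a_i,a_j)}-\frac1{\max(b_i,b_j)}. \tag{1}$$

We set $\Delta AP(0)=0$. Equivalently $F=N_A-N_B$, where $N_A(y)=\sum_t t/r_t$ and $r_t$ is the rank of the $t$-th relevant document in $A$, and likewise for $B$.

Let $x$ be the true labeling, with $F(x)>0$. A *completion* of a set $J$ of judged documents is a labeling that agrees with $x$ on $J$. The set $J$ is *sufficient* if $F(y)>0$ for every completion $y$. We write $\tau(A,B,x)$ for the least size of a sufficient set.

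### 3.1 An Exact Stopping Condition

Think of an adversary who labels the unjudged documents so as to favor $B$. It turns out that he needs only a simple kind of strategy. He reads down both lists, at a relative pace of his choosing, and calls an unjudged document relevant exactly when he meets it first in $B$. Finding the best pace is a shortest-path problem.

**Theorem 1.** *Given two rankings and any partial binary judgments, the minimum of $F$ over completions with exactly $R$ relevant documents can be computed, for all $R$ at once, in $O(n^3)$ arithmetic operations on numbers of polynomial length. The same holds for AP with a rank cutoff.*

The proof is in Appendix A. Dividing by $R$ and minimizing gives the worst-case $\Delta AP$, and hence decides sufficiency. Repeating with the systems exchanged gives the maximized effectiveness difference for AP, with either a fixed denominator or the true one.

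### 3.2 The Cost of the Original Condition

Let $S$ be the documents judged relevant and $T$ the unjudged ones. The condition in Eq. 3 of [3] is

$$\sum_{i\le j;\ i,j\in S}c_{ij}\;>\;\sum|c_{ij}|, \tag{2}$$

where the right-hand sum is over pairs $i\le j$ in $S\cup T$, not both in $S$, with $c_{ij}<0$. It ignores positive terms that an adversary cannot avoid.

**Theorem 2.** *For every $n\ge2$ there are rankings and a labeling for which two judgments are sufficient, while every set of judgments satisfying (2) has more than $n/8-1$ members.*

*Proof.* Let $A=(1,2,\dots,n)$ and $B=(2,\dots,n,1)$, and let document 1 be the only relevant one.

Suppose a labeling $y$ has relevant documents $1=j_1<\dots<j_R$. Its $t$-th relevant rank in $A$ is $j_t$. In $B$ it is $j_{t+1}-1\ge j_t$ for $t<R$, and $n\ge j_R$ for $t=R$. All of these are equalities only if every document is relevant, and otherwise $F(y)>0$. So $\{1,2\}$ is sufficient.

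Now let $k$ judgments satisfy (2). They include document 1, since otherwise the left side is zero. The left side is then $1-1/n$. For $2\le i\le j$ we have $c_{ij}=-1/(j(j-1))$, and the $t$-th unjudged document has index at most $t+k$. The right side is therefore at least

$$\sum_{t=1}^{n-k}\frac{t}{(t+k)(t+k-1)}=\sum_{t=1}^{n-k}\left(\frac1{t+k}-\frac{k-1}{(t+k)(t+k-1)}\right)>\ln\frac{n+1}{k+1}-1.$$

Hence $k+1>(n+1)/e^2>n/8$. ∎

### 3.3 Extension to MAP

Different topics have separate labels. The worst-case difference in mean average precision is thus the mean of the per-topic minima, and Theorem 1 computes it. The lower bounds below use a single topic, so they hold for MAP as well.

## 4. CONSTRUCTING HARD COMPARISONS

Let

$$\varphi=\bigwedge_{h=1}^m\ \bigvee_{c=1}^D\ \bigwedge_{v\in T_{h,c}}\xi_v$$

be a monotone formula on variables $\xi_1,\dots,\xi_N$, with every term $T_{h,c}$ nonempty. By repeating terms we may assume that all $m$ clauses have the same number $D$ of them. The *weight* of an assignment is its number of true variables, and $\mathrm{opt}(\varphi)\ge1$ is the least weight of a satisfying assignment.

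The construction has three stages. We turn $\varphi$ into a problem of blocking the runs of a counter. We then simulate the counter by a quadratic function of prefix sums. Finally we realize that function by two rankings.

### 4.1 From Formulas to Runs

Write out the variables in order, $\Pi=2mD$ times. Each repetition is a *pass*. Each of the $L=\Pi N$ positions is a *step*, and carries one variable.

The counter has states $(h,c)$ for $1\le h\le m$ and $0\le c\le D$. We identify $(h,c)$ with the integer $(h-1)(D+1)+c$. It is *initial* if $c=0$ and *final* if $c=D$. Step $t$ *enables* $(h,c)$ if $c<D$ and the variable of step $t$ belongs to $T_{h,c+1}$.

A *run* is a sequence of states $q_0,\dots,q_L$ from an initial state to a final one. At each step $t$, either $q_t=q_{t-1}$, or $t$ enables $q_{t-1}$ and $q_t=q_{t-1}+1$. In the second case the run *advances* at $t$. A set $W$ of steps is a *cut* if every run advances at some step of $W$. The set of all steps is a cut.

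**Lemma 1.** *There is a cut of size $\Pi\cdot\mathrm{opt}(\varphi)$. From any cut $W$ one can compute in polynomial time a satisfying assignment of weight at most $2|W|/\Pi$.*

*Proof.* Take the steps that carry the true variables of an optimal assignment. A run stays within one clause, and for each term of that clause it advances at a step carrying a variable of the term. Some term is entirely true, so these steps form a cut.

Conversely, let $W$ be a cut. Each pass defines an assignment, in which a variable is true if its step in that pass lies in $W$. Suppose clause $h$ is false in $D$ of the passes. In the $c$-th of these, some step outside $W$ carries a variable of $T_{h,c}$. Advancing at these $D$ steps gives a run that avoids $W$, which is impossible. So fewer than $mD=\Pi/2$ passes falsify $\varphi$. The lightest of the others has weight at most $2|W|/\Pi$. ∎

### 4.2 From Runs to Chains

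A *chain* is a function on a box $0\le u_k\le\kappa_k$, $k=1,\dots,p$, of the form

$$\Phi(u)=\gamma+\sum_{k=1}^p u_k\Big(l_k+d_k\big(U_{k-1}+\tfrac12u_k\big)\Big),\qquad U_k=u_1+\dots+u_k. \tag{3}$$

The coordinate $u_k$ will measure how many documents the adversary makes relevant in block $k$. Judging documents of that block nonrelevant reduces its *capacity* $\kappa_k$.

Every sum $\sum_k\psi_k(U_k)$ of quadratic polynomials is a chain, because $U_k^2=\sum_{j\le k}2u_j(U_{j-1}+u_j/2)$. So we can store the state of the counter in the prefix sum and penalize illegal values.

The difficulty is that the evaluator may judge any document, including those that enforce the penalties. The auxiliary coordinates must therefore have capacity to spare. But a coordinate with spare capacity lets the prefix sum jump freely, which erases the stored state. We overcome this with a *gate*: a group of coordinates, one for each legal value. Concavity makes it cheapest to use just one of them, and the choice of that one carries the state across the jump.

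**Lemma 2.** *From $\varphi$ one can compute in polynomial time a chain $\Phi$ whose coefficients and capacities are polynomially bounded integers. It has a coordinate $k(t)$ of capacity 3 for each step $t$, and the following hold.*

*(a) For every run there is a half-integral point $u$ of the box with $\Phi(u)\le-1$. At this point $u_{k(t)}$ is 2 if the run advances at $t$ and 0 otherwise, and every other coordinate satisfies $u_k\le\kappa_k-L$.*

*(b) If $W$ is a cut, then $\Phi(u)\ge1$ at every point of the box with $u_{k(t)}=0$ for all $t\in W$. In particular $\gamma=\Phi(0)\ge1$.*

The proof is in Appendix B.

### 4.3 From Chains to Rankings

Suppose $i$ precedes $j$ in both lists, and both ranks of $j$ are near a large number $M$. Then $c_{ij}\approx(b_j-a_j)/M^2$. Shifting a whole block by $d_k$ ranks therefore produces the quadratic term of (3).

The other terms come from *anchors*, documents that we expect the evaluator to judge. There must be few of them, or their cost would hide the quantity we are encoding. Moving $\beta$ relevant documents past $\beta$ nonrelevant ones has an effect of order $\beta^2$. So about $\beta$ anchors can control blocks of about $\beta^2$ documents.

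**Lemma 3.** *Let $\Phi$ be a chain with integer data and $\gamma\ge1$. Let the integer $Q\ge2$ bound $p$, $\gamma$ and all $|l_k|,|d_k|,\kappa_k$, and put $\beta=20Q^4$. In time polynomial in $Q$ one can construct two rankings, a labeling $x$ and a number $\lambda>0$ with these properties.*

*(a) The documents are partitioned into blocks $P_k$ of size $\beta^2\kappa_k$, at most $\beta^2$ anchors, and fillers. Under $x$, every relevant document is an anchor.*

*(b) Let $y$ agree with $x$ on the anchors and have $\beta^2u_k$ relevant documents in each $P_k$. Then $\lambda F(y)\ge\Phi(u)-\frac12$. If no filler is relevant under $y$, then also $\lambda F(y)\le\Phi(u)+\frac12$.*

The proof is in Appendix C.

## 5. RESULTS

The three stages together preserve the optimum up to scale and a factor of 8.

**Theorem 3.** *From a formula $\varphi$ as in Section 4 one can compute in polynomial time rankings $A,B$, a labeling $x$ with $\Delta AP(x)>0$, and an integer $K$ such that*

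$$K\cdot\mathrm{opt}(\varphi)\le\tau(A,B,x)\le8K\cdot\mathrm{opt}(\varphi).$$

*From any sufficient set $J$ one can compute in polynomial time a satisfying assignment of weight at most $|J|/K$.*

*Proof.* Apply Lemma 3 to the chain of Lemma 2, and put $K=\Pi\beta^2/2$. Since $\Phi(0)\ge1$, we have $F(x)>0$.

For the upper bound, take a cut $W$ of size $\Pi\cdot\mathrm{opt}(\varphi)$. Judge the anchors and the blocks $P_{k(t)}$ with $t\in W$. Every completion has $u_{k(t)}=0$ on $W$, so Lemmas 2(b) and 3(b) give $\lambda F\ge\frac12$. The number of judgments is at most $\beta^2(1+3|W|)\le8K\cdot\mathrm{opt}(\varphi)$.

For the rest, let $J$ be sufficient. By Lemma 1 it is enough to find a cut $W$ with $|W|\le|J|/\beta^2$. If $|J|\ge L\beta^2$, take all the steps. Otherwise take

$$W=\{t:\ |J\cap P_{k(t)}|>\beta^2\},$$

which is small enough. Suppose some run never advances in $W$, and let $u$ be its point from Lemma 2(a). Each $\beta^2u_k$ is an integer, since $\beta$ is even.

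Each block $P_k$ has at least $\beta^2u_k$ documents outside $J$. For a step at which the run advances, this is because the step is not in $W$. For the other steps $u_k=0$. For the remaining blocks it is because $|J|<L\beta^2$.

Starting from $x$, make that many unjudged documents relevant in each block. The result is a completion with $\lambda F\le-\frac12$, contradicting sufficiency. So $W$ is a cut. ∎

We now use the theorem of Dinur and Safra [7] on depth-three Minimum Monotone Satisfying Assignment: *for every fixed $\varepsilon\in(0,1)$, given $\varphi$ and $k$, it is NP-hard to distinguish $\mathrm{opt}(\varphi)\le k$ from $\mathrm{opt}(\varphi)>k\cdot2^{(\log|\varphi|)^{1-\varepsilon}}$.*

**Theorem 4.** *Suppose two rankings of $n$ documents for one topic are given, together with all their binary labels. Deciding whether a sufficient set of a given size exists is NP-complete. For every fixed $\varepsilon\in(0,1)$, approximating $\tau$ within a factor $2^{(\log n)^{1-\varepsilon}}$ is NP-hard.*

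*Proof.* Membership in NP follows from Theorem 1. Apply the Dinur–Safra theorem with $\varepsilon/2$, and then Theorem 3. It is NP-hard to distinguish $\tau\le8Kk$ from $\tau>Kk\cdot2^{(\log|\varphi|)^{1-\varepsilon/2}}$. Since $\log n=O(\log|\varphi|)$, the ratio of these thresholds exceeds any fixed power of $2^{(\log n)^{1-\varepsilon}}$ for large $|\varphi|$. ∎

In practice the labels are unknown. The model of [3] makes document $i$ relevant independently with probability $p_i$. A *policy* chooses documents adaptively and stops only when its judgments determine whether $\Delta AP>0$.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no deterministic polynomial-time policy that receives the rankings and the probabilities $p_i$ always has an expected number of judgments within $2^{(\log n)^{1-\varepsilon}}$ of the best policy.*

*Proof.* Given $(A,B,x)$, choose $p_i\in(0,1)$ with $|p_i-x_i|=1/n^2$. The labeling is then $x$ with probability at least $1-1/n\ge\frac12$.

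One policy judges a smallest sufficient set for $x$, and judges everything if an answer differs from $x$. Its expected cost is at most $\tau+1\le2\tau$. A policy within a factor $\rho$ of the best therefore makes at most $4\rho\tau$ judgments when the labeling is $x$. These form a sufficient set, which we can find by simulating the policy. Now apply Theorem 4 with $\varepsilon/2$. ∎

For linear measures the corresponding factor is at most 3 [6].

## 6. DISCUSSION

Three questions help to place these results.

- Why is the algorithm told the labels?
- Does the hardness come from ties or numerical precision?
- What does it say about stopping at 95% confidence?

### 6.1 Why Reveal the Labels?

Without them, matching $\tau$ is impossible for a simpler reason. Take the rankings of Theorem 2 and make every document relevant except some $j\ge2$. Then $\{1,j\}$ is sufficient. Every sufficient set contains $j$, because the systems tie when all documents are relevant. A deterministic algorithm may need $n-1$ judgments to reach $j$.

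Better predictions of relevance would remove that obstacle. Theorem 4 shows that a second obstacle remains when the predictions are perfect.

### 6.2 Ties and Precision

In the proof of Theorem 3, the sufficient sets we exhibit force $\lambda F\ge\frac12$, and the completions that refute small sets have $\lambda F\le-\frac12$. The number $\lambda$ is polynomially bounded. So the result does not depend on how ties are treated, or on exponentially small differences.

The hard instances are nevertheless very long lists with nearly equal scores. They rule out a general guarantee, and do not show that greedy selection does badly on typical runs.

### 6.3 Certainty and Confidence

The experiments of [3] stop at high confidence, taking $p_i=\frac12$ for unjudged documents. Our lower bounds do not cover that rule, because the completions that keep a comparison open may be very improbable. Corollary 1 also uses unequal probabilities. Nothing here contradicts the theorem proved in [3], which concerns an expected value and not the number of judgments.

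## 7. CONCLUSION

For a comparison that must be settled with certainty, the two parts of the minimal test collection method have different limits. The stopping condition can be made exact in polynomial time, sometimes reducing a linear number of judgments to two. Unless P = NP, no efficient selection rule can guarantee a collection within $2^{(\log n)^{1-\varepsilon}}$ of minimal, even for two systems and one topic.

By Theorem 3, any polynomial-factor hardness for depth-three formulas also carries over. Chlamtáč et al. [4] give such a bound under the Hypergraph Dense-vs-Random Conjecture. We leave open whether Corollary 1 holds when every $p_i$ equals $\frac12$.

## APPENDIX

### A. Proof of Theorem 1

Let $w(r)=1/r$, or $w(r)=0$ beyond the cutoff if there is one. Then $N_A=\sum_t t\,w(r_t)$. Truncated lists may be extended arbitrarily below the cutoff.

A *reading* is a lattice path from $(0,0)$ to $(n,n)$. From $(r,s)$ it either reads the document at rank $r+1$ of $A$ and moves to $(r+1,s)$, or reads the document at rank $s+1$ of $B$ and moves to $(r,s+1)$. It defines a completion in which an unjudged document is relevant exactly when it is read in $B$ before it is read in $A$. We first show that these completions are enough.

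**Lemma 4.** *If some completion has $R$ relevant documents, then the minimum of $F$ over such completions is attained by a reading.*

*Proof.* Among the minimizers choose $y$ to maximize $\sum_iy_i(a_i-b_i)$. Call a pair of unjudged documents $(i,j)$ *bad* if $y_i=1$, $y_j=0$, $a_i<a_j$ and $b_i>b_j$.

Exchanging the labels of a bad pair moves a relevant label down in $A$ and up in $B$. Since $w$ is nonincreasing, this does not increase $N_A$ and does not decrease $N_B$. It strictly increases $\sum_iy_i(a_i-b_i)$. So $y$ has no bad pair.

Now build a reading under two rules. Never read in $A$ an unjudged $i$ with $y_i=1$ that is still unread in $B$. Never read in $B$ an unjudged $j$ with $y_j=0$ that is still unread in $A$.

If one list is exhausted, the move in the other is allowed. If both moves were forbidden at $(r,s)$, the next documents $i\ne j$ would satisfy $a_i=r+1<a_j$ and $b_j=s+1<b_i$, and would form a bad pair. So the reading can be finished, and it defines $y$. ∎

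To prove the theorem, observe that at $(r,s)$ the unjudged documents read only in $A$ are nonrelevant, and those read only in $B$ are relevant. So if the first $r$ documents of $A$ include $t$ relevant ones, the first $s$ documents of $B$ include $t+e(r,s)$, where

$$e(r,s)=\#\{i: a_i>r,\ b_i\le s,\ i\text{ not judged nonrelevant}\}-\#\{i: a_i\le r,\ b_i>s,\ i\text{ judged relevant}\}.$$

This number does not depend on the path. Form an acyclic graph on the triples $(r,s,t)$, with two kinds of edges.

- Let $a_i=r+1$. The label $y_i$ is its judgment if it has one, and otherwise is 1 exactly when $b_i\le s$. Add an edge to $(r+1,s,t+y_i)$ of length $y_i(t+1)\,w(r+1)$.
- Let $b_j=s+1$. The label $y_j$ is its judgment if it has one, and otherwise is 1 exactly when $a_j>r$. Add an edge to $(r,s+1,t)$ of length $-y_j\,(t+e(r,s)+1)\,w(s+1)$.

Paths from $(0,0,0)$ to $(n,n,R)$ correspond to readings whose completion $y$ has $R$ relevant documents, and the length of the path is $F(y)$. The graph has $O(n^3)$ edges, and the table $e$ takes $O(n^3)$ operations to fill. One pass in topological order finds all the shortest distances, which by Lemma 4 are the required minima. After multiplication by $n!$, all lengths are integers of $O(n\log n)$ bits. ∎

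### B. Proof of Lemma 2

Put $\sigma=4m(D+1)$, $\eta=1/(100L)$ and $\omega=2\sigma^2/\eta$. For $0\le s\le\sigma$ define

$$\alpha_s=\frac{\omega^2}{\omega^2+(\omega-s)^2},\qquad s^*=s+\frac{s^2}{\omega-s},$$

$$f_s(X)=\alpha_s(X+\omega-s)^2,\qquad g_s(X)=(1-\alpha_s)(X-\omega-s^*)^2.$$

Since $\omega+s^*=\omega^2/(\omega-s)$, expanding the squares gives

$$f_s(X)+g_s(X)=X^2+\omega^2\quad\text{for every }s. \tag{4}$$

The weight $\alpha_s$ increases with $s$. From $1-\eta\le(\omega-s)^2/\omega^2\le1$ and $\omega-s\ge\omega/2$ we get

$$\tfrac{1-\eta}2\le1-\alpha_s\le\alpha_s\le\tfrac{1+\eta}2,\qquad 0\le s^*-s\le\eta. \tag{5}$$

**Gates.** Let $S=\{s(1)>\dots>s(\ell)\}\subseteq[0,\sigma]$. A gate for $S$ has $\ell$ consecutive nonnegative coordinates, one for each element in this order. Given an *input* $z$, let $X_j$ be $z-\omega$ plus the sum of the first $j$ coordinates. The *output* is $z'=X_\ell-\omega$, and the *cost* is

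$$G=f_{s(1)}(X_0)+\sum_{j=1}^{\ell-1}\big(f_{s(j+1)}-f_{s(j)}\big)(X_j)+g_{s(\ell)}(X_\ell).$$

**Lemma 5.** *If all coordinates other than that of $s$ are zero, then*

$$G=\alpha_s(z-s)^2+(1-\alpha_s)(z'-s^*)^2. \tag{6}$$

*For arbitrary nonnegative coordinates, $G$ is at least the right side of (6) for some $s\in S$.*

*Proof.* In the first case let $s=s(j)$. Then $X_0=\dots=X_{j-1}$ and $X_j=\dots=X_\ell$. The cost telescopes to $f_s(X_0)+(f_{s(\ell)}+g_{s(\ell)}-f_s)(X_\ell)$. By (4) this is $f_s(X_0)+g_s(X_\ell)$, which is (6).

In general, fix $z$ and $z'$. The coordinates have a fixed sum, so they range over a simplex. Each $f_{s(j+1)}-f_{s(j)}$ has a negative leading coefficient, so $G$ is concave on the simplex. Its minimum is at a vertex, where the first case applies. ∎

**The chain.** We use gates $0,\dots,2L$, with the following sets, in which $q$ ranges over states:

- $S_0=\{4q: q\text{ initial}\}$ and $S_{2L}=\{4q: q\text{ final}\}$;
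- $S_{2t}=\{4q:\text{all }q\}$ for $0<t<L$;
- $S_{2t-1}=\{4q:\text{all }q\}\cup\{4q+2: t\text{ enables }q\}$ for $1\le t\le L$.

The coordinates begin with one whose value is the input $z_0$, followed by gate 0. Then for $t=1,\dots,L$ come the coordinate $k(t)$, gate $2t-1$ and gate $2t$. Step coordinates have capacity 3, and all others have capacity $3\omega$. The inputs of the later gates are

$$z_{2t-1}=z'_{2t-2}+u_{k(t)},\qquad z_{2t}=z'_{2t-1}+1. \tag{7}$$

Every $X_j$ of every gate is a prefix sum of the coordinates plus a constant. So

$$\Psi=4\sum_{i=0}^{2L}G_i-L-\tfrac12$$

is a chain. Its coefficients are rational, polynomially bounded, and computable in polynomial time. We prove (a) and (b) for $\Psi$ with $\mp\frac14$ in place of $\mp1$, and then round.

**Part (a).** Given a run, put

$$s_{2t}=4q_t,\qquad s_{2t-1}=2(q_{t-1}+q_t),\qquad u_{k(t)}=2(q_t-q_{t-1}).$$

Then $s_i\in S_i$ for all $i$, and $s_{2t}-s_{2t-1}\in\{0,2\}$. Choose

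$$z_0=s_0,\quad z'_{2t}=s_{2t},\quad z_{2t-1}=s_{2t-1},\quad z'_{2t-1}=\tfrac{s_{2t-1}+s_{2t}-1}2,\quad z_{2t}=\tfrac{s_{2t-1}+s_{2t}+1}2.$$

These values satisfy (7). To realize them, give the coordinate of $s_i$ in gate $i$ the value $2\omega+z'_i-z_i$, and give its other coordinates the value zero. This value is a half-integer within $\frac12$ of $2\omega$. Both it and $z_0$ lie in $[0,3\omega-L]$.

By (6), the total cost is a weighted sum of $4L+2$ squares. The $2L$ squares involving $z'_{2t-1}$ or $z_{2t}$, for $t\ge1$, are at most $(\frac12+\eta)^2$. The others, at most $4L$ in number, are at most $\eta^2$. By (5),

$$4\sum_iG_i\le2(1+\eta)\big(2L(\tfrac12+\eta)^2+4L\eta^2\big)\le L(1+6\eta)\le L+\tfrac14.$$

So $\Psi\le-\frac14$.

**Part (b).** Let $W$ be a cut, and let $u$ vanish on its step coordinates. For each gate choose $s_i\in S_i$ by Lemma 5. For $1\le i\le2L$ define the *defect*

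$$e_i=|s_i-s_{i-1}-(z_i-z'_{i-1})|.$$

Pair the output square of gate $i-1$ with the input square of gate $i$. By (5) and the inequality $2(v^2+v'^2)\ge(v-v')^2$,

$$4\sum_iG_i\ge(1-\eta)\sum_{i=1}^{2L}\max(e_i-\eta,0)^2. \tag{8}$$

All the $s_i$ are even, so each $e_{2t}=|s_{2t}-s_{2t-1}-1|$ is an odd integer.

Suppose that $e_{2t}=1$ and $e_{2t-1}<1$ for every $t$, and write $s_{2t}=4q_t$. The first condition says $s_{2t}-s_{2t-1}\in\{0,2\}$. By the second, the even number $s_{2t-1}-s_{2t-2}$ is at distance less than 1 from $u_{k(t)}\in[0,3]$, so it too is 0 or 2.

- If it is 0, then $q_t=q_{t-1}$, because $s_{2t}$ is a multiple of 4.
- If it is 2, then $q_t=q_{t-1}+1$ for the same reason. Step $t$ enables $q_{t-1}$, because $4q_{t-1}+2\in S_{2t-1}$. Also $t\notin W$, because $u_{k(t)}>1$.

Thus $q_0,\dots,q_L$ is a run that never advances in $W$, a contradiction.

So, in addition to all $L$ defects $e_{2t}$ being at least 1, either some $e_{2t}\ge3$ or some $e_{2t-1}\ge1$. In both cases (8) gives

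$$4\sum_iG_i\ge(1-\eta)^3(L+1)\ge L+1-6\eta L\ge L+\tfrac34.$$

So $\Psi\ge\frac14$.

**Rounding.** Let $C=\sum_k\kappa_k$. Write $8C^2\Psi$ in the form (3), and round its coefficients to the nearest integers to obtain $\Phi$. On the box the value changes by at most $\frac12(1+C+C^2/2)\le C^2$. Hence $\Phi\le-C^2$ in case (a), and $\Phi\ge C^2$ in case (b). ∎

### C. Proof of Lemma 3

Both lists consist of a *head* at ranks $1,\dots,M$ followed by a *tail*.

**The tail.** A *segment with shift $\delta$* consists of a sequence of *main* documents and $|\delta|$ nonrelevant anchors, called *spacers*. It occupies the same interval of ranks in both lists. If $\delta\ge0$, then $A$ puts the main documents before the spacers and $B$ puts them after. If $\delta<0$, the roles of $A$ and $B$ are exchanged. The main documents keep their order, and each has $b_j-a_j=\delta$.

Put $l_0=2Q^3$ and $l_{p+1}=0$. The tail is a concatenation of segments whose main documents are, in order,

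$$V_0,\ P_1,\ V_1,\ \dots,\ P_p,\ V_p.$$

The block $P_k$ has $\beta^2\kappa_k$ documents and shift $d_k$. The sequence $V_k$ has $\beta$ relevant anchors and shift $\beta(l_k-l_{k+1})$. Let $n_0$ be the length of the tail.

**The head.** Put $\Gamma=\gamma\beta^4$, $M=4n_0^4+2\Gamma^2$ and $\lambda=M^2/\beta^4$. The two heads are identical apart from one transposition. A relevant anchor $o$ has rank $M-\Gamma$ in $A$ and rank $M$ in $B$, and a nonrelevant anchor has these ranks the other way round. The rest of the head consists of fillers. The labeling $x$ is zero on the fillers and blocks.

The number of documents is polynomial in $Q$. Since $\sum_{k=0}^p|l_k-l_{k+1}|\le2Q^3+2Q^2\le3Q^3$, the number of anchors is at most

$$2+Q^2+(Q+1)\beta+3Q^3\beta\le5Q^3\beta\le\beta^2.$$

This proves (a).

**Coefficients.** In what follows, $j$ ranges over main documents. Put $\delta_j=b_j-a_j$ and $\theta_j=1/a_j-1/b_j=\delta_j/(a_jb_j)$. If $i$ is in the head, or is a main document at or above $j$, then $c_{ij}=\theta_j$. Both ranks of $j$ lie in $(M,M+n_0]$, and $|\delta_j|\le n_0$, so

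$$|M^2\theta_j-\delta_j|\le2n_0^2/M. \tag{9}$$

**Fillers never decrease $F$.** Any pair of fillers, including a filler with itself, has coefficient zero. So a relevant filler $i$ contributes $c_{io}+\sum_jy_j\theta_j$ to (1). The first term is $1/\max(a_i,M-\Gamma)-1/M\ge0$. For the second,

$$\sum_jy_j\delta_j=\beta^2l_0+\beta^2\sum_kd_ku_k\ge\beta^2Q^3\ge1,$$

so by (9), $M^2\sum_jy_j\theta_j\ge1-2n_0^3/M\ge0$. It therefore suffices to prove $|\lambda F(y)-\Phi(u)|\le\frac12$ when no filler is relevant.

**The value of $F$.** Let $\nu_j\le n_0+1$ be the number of relevant documents at or above $j$, which is the same in both lists. Then $F(y)=c_{oo}+\sum_jy_j\theta_j\nu_j$. We have $M^2c_{oo}=\Gamma+\Gamma^2/(M-\Gamma)$. By (9) and the choice of $M$,

$$\Big|M^2F(y)-\gamma\beta^4-\sum_jy_j\delta_j\nu_j\Big|\le2.$$

Split $\nu_j$ into its count of anchors and its count of block documents. There are at most $1+(p+1)\beta\le2Q\beta$ relevant anchors, and $\sum_j|\delta_j|\le4Q^3\beta^2$. So the anchor counts contribute at most $8Q^4\beta^3$ in absolute value.

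The block counts contribute, over $j\in P_k$,

$$\beta^4d_ku_k\big(U_{k-1}+\tfrac12u_k\big)+\tfrac12\beta^2d_ku_k.$$

Over $j$ in all the sequences $V_k$ they contribute

$$\beta^4\sum_{k=0}^p(l_k-l_{k+1})U_k=\beta^4\sum_{k=1}^pl_ku_k.$$

Adding these and comparing with (3),

$$|M^2F(y)-\beta^4\Phi(u)|\le8Q^4\beta^3+\tfrac12Q^3\beta^2+2\le9Q^4\beta^3<\tfrac12\beta^4.$$

Dividing by $\beta^4$ proves (b). ∎
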